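# Tight bounds for inexact contiguity constraints on planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolly and Buchanan showed that linear optimization is easy over tree-based contiguity constraints, but NP-hard over distance-based and DAG-based constraints on graphs that become planar when the root is deleted. We treat the case in which the whole constraint digraph is planar, as it usually is in districting. Our bounds depend on its *skeleton width*, the treewidth left after each vertex with a single in-neighbor is contracted into that neighbor. For planar digraphs with $n$ vertices and skeleton width at most $\tau$, where $\tau\ge1$, we optimize, count solutions, and build an extended formulation of the integer hull in $2^{O(\min\{\tau\log n,\sqrt n\})}$ operations. For every $\tau$ and all large $n$, this formulation size is worst-case optimal up to the constant in the exponent, with no complexity assumption. Under the Exponential Time Hypothesis, no algorithm optimizes in time $f(\tau)n^{o(\tau)}$ or $2^{o(\sqrt n)}$. The lower bounds hold for distance-based constraints with hop distances. The square grid rooted at a corner already attains the exponent $\sqrt n$.

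**Keywords:** integer programming; contiguity; planar graph; DAG; treewidth; extended formulation

## 1 Introduction

Districting models often secure contiguity with a simple rule: a geographic unit may join a district only if a neighbor that precedes it also joins. The rule excludes some contiguous districts, and in return one hopes for an easier problem. Jolly and Buchanan [10] recently examined whether this hope is justified.

To state their findings, let $G=(V,E)$ be the adjacency graph of $n$ geographic units, with root $r$. Orient some of its edges to obtain an acyclic digraph $H=(V,A)$ in which every vertex is reachable from $r$. Let $X(A)$ be the set of $x\in\{0,1\}^V$ satisfying

$$x_v\le\sum_{u\in N^-(v)}x_u\qquad\forall v\in V\setminus\{r\},\tag{1}$$

where $N^-(v)$ is the set of in-neighbors of $v$. The *tree-based* model takes $A$ to be a shortest path tree. The *distance-based* model takes all arcs on shortest paths from $r$. The *DAG-based* model orients every edge.

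Theorem 3 of [10] says that $\max\{c^Tx\mid x\in X(A)\}$ is polynomial-time solvable for the first model and NP-hard for the other two, even if $G-r$ is planar. In that reduction, the root is joined to every vertex of a planar vertex cover instance, so $G$ itself is generally not planar. This leaves two questions. How far beyond trees does tractability extend on a planar map? And how hard does the problem become where tractability ends?

We answer both using one parameter. Contract every arc of $H$ whose head has in-degree one, and discard orientations, loops, and parallel edges. We call the result the *skeleton* of $H$, and its treewidth the *skeleton width*. Out-trees have skeleton width zero.

Skeleton width never exceeds the treewidth of $G$, and it can be much smaller. For example, attach $k$ parallel paths of length $k$ to the root, and give each two side-by-side vertices a new common out-neighbor. The treewidth is $\Theta(\sqrt n)$, but the skeleton is a star.

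**Our contributions.** Theorem 1 strengthens both halves of Theorem 3 of [10]. Polynomial solvability extends from out-trees to all planar digraphs of bounded skeleton width, along with exact counting and polynomial-size linear programs. Hardness holds when $G$ itself is planar, with lower bounds that match our exponents up to constant factors. Table 1 gives a summary, in which ETH is the Exponential Time Hypothesis.

Table 1: Optimizing over $X(A)$

| Digraph $H$ | Time | Worst-case extension complexity | Source |
|---|---|---|---|
| out-tree | polynomial | $O(n)$ | [10] |
| $H-r$ planar | NP-hard | | [10] |
| planar, skeleton width $\le\tau$ (for $\tau\ge1$) | $n^{O(\tau)}$; not $f(\tau)n^{o(\tau)}$ under ETH | $2^{\Theta(\min\{\tau\log n,\sqrt n\})}$ | Theorem 1 |
| square grid, corner root, hop distances | $2^{O(\sqrt n)}$; not $2^{o(\sqrt n)}$ under ETH | $2^{\Theta(\sqrt n)}$ | Theorem 1 |

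**Outline.** Section 2 reviews related work and states the results that we borrow. Section 3 states and proves the main theorem. Section 4 draws conclusions.

## 2 Background and Literature Review

### 2.1 Inexact Contiguity and Related Problems

The three models are due to Zoltners and Sinha [22] in 1983, Mehrotra et al. [16] in 1998, and Shahmizad and Buchanan [20] in 2025. Constraints of the form (1) also appear in the 1-neighbour knapsack problem of Borradaile et al. [2]. In 2026, Jolly and Buchanan [10] proved, besides the theorem above, that the linear relaxation of $X(A)$ is integral exactly for out-trees. They also counted the solutions for out-trees.

In 2005, Shi and Su [21] proved that the rectilinear Steiner arborescence problem is strongly NP-complete. That problem asks for a shortest union of north-east paths from the origin to given points. Their result therefore already implies that optimizing over (1) is NP-hard on square grids. Our contribution for grids lies in the tight lower bounds.

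In 2020, Chitnis et al. [4] ruled out time $f(k)n^{o(k)}$, under ETH, for connecting $k$ terminal pairs at minimum cost in a planar DAG. That problem has many sources and a different parameter. In 2023, Friggstad and Mousavi [8] approximated planar directed Steiner tree by buying separators made of root paths, a kind of separator that goes back to Lipton and Tarjan [13]. We also use separators made of paths, but enumerate the possible solutions on them.

### 2.2 Planar Decompositions

An *angle* of a plane graph $\Gamma$ is a pair of edges that are consecutive in clockwise order at a specified vertex. A set $W\subseteq E(\Gamma)$ *splits* an angle if it contains exactly one of its two edges. The medial graph of $\Gamma$ has a vertex for each edge and an edge for each angle.

In 1994, Seymour and Thomas [19] showed that the carving width of the medial graph is twice the branchwidth $\operatorname{bw}(\Gamma)$, and that an optimal carving can be found efficiently. This result also underlies the algorithms of Dorn et al. [5]. We use it in the following form.

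**Fact 1** ([19]). *Given a connected plane graph $\Gamma$ with at least two edges, one can find in polynomial time a rooted binary tree with leaf set $E(\Gamma)$ such that the set of leaves below any node splits at most $2\operatorname{bw}(\Gamma)$ angles.*

We also use that branchwidth is at most treewidth plus one [18]. Planar graphs on $n$ vertices have branch decompositions of width $O(\sqrt n)$, which can be found in polynomial time [7, 19].

### 2.3 Extended Formulations and Lower Bounds

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose feasible region maps affinely onto $Q$. It is at least $\dim Q$, and it cannot increase on passing to a face or an affine image. Dynamic programs yield such systems, as in Martin et al. [14] and Kolman and Koutecký [12].

**Fact 2** (Kaibel and Weltge [11]). *The correlation polytope $\operatorname{conv}\{yy^T\mid y\in\{0,1\}^N\}$ has extension complexity at least $1.5^N$.*

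In 2019, Aboulker et al. [1] transferred this bound to correlation polytopes of planar graphs through an array of crossing wires. We borrow that layout, together with the classical crossover made of three exclusive-or gates (see McColl [15]). Our additional tasks are to reach every gadget from a single root and to keep the skeleton width small.

**Fact 3** ([3, 6, 9]). *Deciding whether an $N$-vertex graph has a $k$-clique is W[1]-hard. Under ETH, it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$, and the independence number cannot be computed in time $2^{o(N)}$.*

## 3 Theoretical Analysis

### 3.1 Basics

An *instance* is an acyclic digraph $H=(V,A)$ with at least three vertices, all reachable from $r$. Write $Q(A)=\operatorname{conv}X(A)$. Logarithms have base 2.

A *merge vertex* is a vertex of in-degree at least two. Let $F$ be the set of arcs whose head has in-degree one. The components of $(V,F)$ are out-trees, which we call *$F$-trees*. They are the vertices of the skeleton.

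The *stem* of $v$ is the path from the top of its $F$-tree down to $v$. A stem contains at most one merge vertex. By (1), every $x\in X(A)$ is nonincreasing along a stem, so it takes one of at most $n+1$ patterns there.

A *hop instance* is obtained from a connected bipartite graph by directing every edge toward the end that is more hops away from $r$. Every edge then lies on a shortest path from $r$. Thus a hop instance is both the distance-based and the DAG-based model of its graph under hop distances.

**Theorem 1.** *For integers $\tau\ge1$, let $g(n,\tau)=\min\{\tau\log n,\sqrt n\}$. The following statements hold with absolute implied constants.*

*(a) For every planar instance with $n$ vertices and skeleton width at most $\tau$, one can optimize a linear objective over $X(A)$, compute $|X(A)|$, and construct an extended formulation of $Q(A)$ in $2^{O(g(n,\tau))}$ arithmetic operations.*

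*(b) For the hop instance of the $n$-vertex square grid rooted at a corner, $\operatorname{xc}(Q(A))=2^{\Theta(\sqrt n)}$. Optimization over these instances is strongly NP-hard and, under ETH, cannot be done in time $2^{o(\sqrt n)}$.*

*(c) Optimization over planar hop instances is W[1]-hard when parameterized by the skeleton width $\tau$. Under ETH, it cannot be done in time $f(\tau)n^{o(\tau)}$ for any computable $f$.*

*(d) For all sufficiently large $n$ and every $\tau\ge1$, some planar hop instance with at most $n$ vertices and skeleton width at most $\tau$ has $\operatorname{xc}(Q(A))\ge2^{\Omega(g(n,\tau))}$.*

We prove (a) in Section 3.2, (b) in Section 3.4, and (c) and (d) in Section 3.5.

In (a), planarity of $H$ cannot be weakened to planarity of $H-r$ unless P = NP. Indeed, the hard instances of [10] have a star as their skeleton.

### 3.2 Algorithms and Formulations

A *hierarchy* is a rooted binary tree whose leaves are the arcs of $H$. For a node $b$, let $A_b$ be the set of arcs below it. Let $\partial b$ be the set of vertices incident to arcs of both $A_b$ and $A\setminus A_b$. If $b$ has children $b'$ and $b''$, put $Z_b=\partial b'\cup\partial b''$, and note that $\partial b\subseteq Z_b$.

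The sets $Z_b$ may be large, but we can arrange for few stems to cover them.

**Lemma 1.** *Let $H$ be a planar instance of skeleton width at most $\tau$, where $\tau\ge1$. In polynomial time, one can find a hierarchy and, for each internal node $b$, at most $3\tau+6$ stems that cover $Z_b$.*

*Proof.* Fix a plane drawing of $H$. Replace each arc by a path of three edges. If the arc belongs to $F$, also keep the arc itself, drawn alongside its path. Now contract the kept arcs. The result is a simple connected plane graph $\Gamma$, whose vertices are the $F$-trees and two subdivision vertices per arc.

Start with an optimal tree decomposition of the skeleton. For each path $T,p,p',T'$ representing an arc (possibly with $T=T'$), attach the bag $\{T,T',p\}$ to a bag containing $T$ and $T'$. Then attach $\{T',p,p'\}$ to this new bag. This shows that $\Gamma$ has treewidth at most $\max\{\tau,2\}$, so $\operatorname{bw}(\Gamma)\le\tau+2$.

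We give each angle of $\Gamma$ an *anchor* in $V$:

- For an angle at an $F$-tree, it is the vertex to which the angle's first edge was attached before contraction.
- For an angle at a subdivision vertex, it is the adjacent end of the subdivided arc.

For $W\subseteq E(\Gamma)$, let $A(W)$ be the set of arcs whose middle edge lies in $W$.

*Claim.* If $v$ is incident to arcs $a\in A(W)$ and $a'\notin A(W)$, then $v$ lies on the stem of the anchor of an angle split by $W$.

Let $e$ and $e'$ be the edges at $v$ on the paths of $a$ and $a'$. If $e\notin W$ or $e'\in W$, then $W$ splits an angle at a subdivision vertex next to $v$, and its anchor is $v$.

So suppose that $e\in W$ and $e'\notin W$. Let $T$ be the $F$-tree of $v$. The edges that were attached to $v$ or to its descendants in $T$ form an interval in the cyclic order around $T$. This is trivial if $v$ is the top of $T$. Otherwise, contract the arc entering $v$ last, and recall that contracting an edge keeps the edges at each of its ends consecutive.

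This interval contains $e$ and $e'$, so two consecutive edges in it form a split angle. Its anchor is $v$ or a descendant of $v$ in $T$. The claim follows.

Now take the tree given by Fact 1. At an internal node, let $W'$ and $W''$ be the leaf sets of its children, and let $W'''$ contain all other edges. Each of these three sets splits at most $2\tau+4$ angles. An angle split by one of them is split by exactly two. Hence at most $3\tau+6$ angles are split in total.

Keep only the leaves that are middle edges, remove nodes with no remaining leaf below them, and suppress nodes with one child. This gives a hierarchy. The children of a surviving internal node $b$ have arc sets $A(W')$ and $A(W'')$. By the claim, the stems of the anchors of the split angles cover $Z_b$. □

We next describe the dynamic program. A *state* at node $b$ gives a 0–1 value to each vertex of $\partial b$. It also gives a *support bit* to each merge vertex $v\in\partial b$, meant to indicate whether some arc $(u,v)\in A_b$ has $x_u=1$. A *record* is defined as follows.

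- At a leaf $(u,v)$, a record is a pair of values $(x_u,x_v)$, subject to $x_v\le x_u$ if $(u,v)\in F$. It determines the leaf's state. Where support bits are needed, that of $v$ is $x_u$ and that of $u$ is 0.
- At an internal node $b$, a record is a pair of states for its children whose values agree on common vertices. Every merge vertex in $Z_b\setminus\partial b$ with value 1 must have support bit 1 in at least one child. The record determines the state of $b$ by restricting the values and taking the maximum of the available support bits.

Each $x\in X(A)$ induces a record at every node.

**Lemma 2.** *Suppose that we are given a hierarchy and, at each node, a list of at most $K$ records that includes all those induced by $X(A)$. Then one can optimize over $X(A)$, compute $|X(A)|$, and construct an extended formulation of $Q(A)$ in $\operatorname{poly}(n,K)$ arithmetic operations.*

*Proof.* Call a choice of one listed record per node *consistent* if each non-root node gets the same state from its own record as from its parent's record. Every $x\in X(A)$ induces a consistent choice.

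Conversely, take a consistent choice. The nodes whose records mention a vertex $v$ form a subtree, so they agree on one value $x_v$. By induction from the leaves, all support bits have their intended meaning. If $v$ has in-degree one, then (1) is enforced at the leaf of its incoming arc. If $v$ is a merge vertex, then (1) is enforced at the lowest node $b$ for which $A_b$ contains all arcs at $v$. So $x\in X(A)$, and $x$ induces the given choice.

Consistent choices therefore correspond bijectively to $X(A)$. Charge each objective term $c_vx_v$ to one leaf incident to $v$. A bottom-up pass then finds a best consistent choice, or counts them.

For the formulation, give each listed record a nonnegative weight, with total weight one at each node. For each non-root node and each state, require that the node's records and its parent's records put equal weight on that state. Let $x_v$ be the weight of the records with value 1 for $v$ at the leaf charged for $v$.

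Each point of $X(A)$ gives feasible weights. Given any feasible weights, sample a record at the root. Then, from the top down, sample each child's record conditionally on its prescribed state. The result is a random consistent choice whose marginals are the given weights. Hence $x\in Q(A)$. □

*Proof of Theorem 1(a).* Use the hierarchy of Lemma 1. At an internal node, enumerate a nonincreasing pattern on each covering stem, and at most two support bits for the top of each stem. This lists all induced records, with

$$K\le(4n+4)^{3\tau+6}=2^{O(\tau\log n)}.$$

Alternatively, root a branch decomposition of width $O(\sqrt n)$. Then $|Z_b|=O(\sqrt n)$, and there are at most $8^{|Z_b|}$ records at $b$. Apply Lemma 2 to the better of the two hierarchies. □

**Corollary 1.** *Let $H$ be a planar instance, and let $k,\mu\ge1$. The three tasks in Theorem 1(a) take $n^{O(k)}$ operations if every vertex is reachable from $r$ by a directed path with at most $k$ merge vertices. They take $n^{O(\sqrt\mu)}$ operations if $H$ has at most $\mu$ merge vertices.*

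*Proof.* The skeleton is planar. In the first case it has radius at most $k$, and hence treewidth at most $3k+1$ [17]. In the second it has at most $\mu+1$ vertices, and hence treewidth $O(\sqrt\mu)$ [13]. □

When optimizing or counting, we can also impose population bounds $L\le\sum_vp_vx_v\le U$ with nonnegative integer data. It suffices to store in each state the population charged to the leaves below it. This multiplies the work by $O((U+1)^2)$.

### 3.3 Encoding Quadratic Problems

We build hard instances by *programs*. A program maintains a left-to-right list of vertices, called *entries*, starting from $(r)$. It has five operations.

- **Split:** replace an entry by two new vertices, each having it as sole in-neighbor.
- **Choose:** replace an entry by one new vertex having it as sole in-neighbor, and mark the new vertex *free*.
- **Add:** replace two neighboring entries by one new vertex having both as in-neighbors.
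- **Drop:** remove an entry from the list, but not from the digraph.
- **Require:** prescribe the value 0 or 1 for an entry.

The resulting digraph is an instance. It is planar, as one sees by drawing the list on a line that sweeps upward.

We always require $x_r=1$. A *run* is a point of $X(A)$ that meets all requirements and satisfies (1) with equality at every non-free vertex $v\ne r$. In a run, Split copies a value, and Choose replaces a value by any bit that is no larger. Add returns the sum of two values and forbids both being 1.

We write lists by their values, put $\bar a=1-a$, and abbreviate

$$[a_1,\dots,a_m]=(1,a_1,1,a_2,\dots,1,a_m,1).$$

The list $[a]$ is a *cable*. Dropping or splitting 1s converts between consecutive cables and a single bracketed list.

**Lemma 3.** *Programs of constant length perform the following transformations for all input values:*

1. $(1)\to[a]$, *where $a$ is an arbitrary new bit;*
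2. $(1,a)\to(1,\bar a,1,a)$;
3. $(1,a)\to(1,a,1,a)$, *and hence* $(1,a)\to[a]$ *and* $[a]\to[a,a]$;
4. $[a,a']\to[a\oplus a']$;
5. $[a,a']\to[a',a]$, *with some intermediate vertex carrying $a\oplus a'$.*

*Proof.* For 1, split twice and apply Choose to the middle copy.

For 2, split the 1 and choose a bit $b$ from its right copy. Split again to reach $(1,b,b,a,a)$. Add the neighboring $b$ and $a$, and require the sum to be 1.

For 3, apply 2 twice to reach $(1,a,1,\bar a,1,a)$. Then drop the fourth and fifth entries.

For 4, use Split and Choose to reach

$$(1,\;b_1,\;b_1,a,b_2,\;b_2,a',b_3,\;b_3,\;1),$$

where $b_1,b_2,b_3$ are chosen from the left, middle, and right 1. Form the sums $b_1+a+b_2$ and $b_2+a'+b_3$, require both to be 1, and drop them. Then add the remaining copies of $b_1$ and $b_3$, which forces $b_1+b_3\le1$. For $(a,a')=(0,0),(0,1),(1,0),(1,1)$, the unique solutions are respectively

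$$(b_1,b_2,b_3)=(0,1,0),\ (1,0,0),\ (0,0,1),\ (0,0,0).$$

In each case $b_1+b_3=a\oplus a'$.

For 5, combine 3 and 4:

$$[a,a']\to[a,a,a',a']\to[a,a\oplus a',a']\to[a,a\oplus a',a\oplus a',a']\to[a',a].\qquad\square$$

The *array of order $N$* consists of constant-length programs called *boxes*, indexed by a row $i$ and a column $j$ in $\{0,\dots,N\}$. Box $(i,j)$ receives the right outputs of box $(i,j-1)$, followed by the left outputs of box $(i-1,j)$, where those boxes exist. Unused outputs are dropped. For $i,j\ge1$, the boxes act as follows.

| Box | Input | Left output | Right output |
|---|---|---|---|
| $(0,0)$ | the root | $1$ | $1$ |
| $(0,j)$ | $1$ | $[y_j]$, with $y_j$ new | $1$ |
| $(i,0)$ | $1$ | $1$ | $[z_i]$, with $z_i$ new |
| $(i,j)$ | $[z_i],[y_j]$ | $[y_j]$ | $[z_i]$ |

Executed row by row, the boxes form a single program. Between rows, its list is $(1,[y_1],\dots,[y_N])$. The boxes of row 0 and column 0 use no Add operation.

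By Lemma 3, box $(i,j)$ with $i,j\ge1$ has a vertex carrying $z_i\oplus y_j$. We require this vertex to be 0 when $i=j$, so that $z=y$. Every $y\in\{0,1\}^N$ still extends to a run. Moreover,

$$y_iy_j=\tfrac12\bigl(y_i+y_j-(z_i\oplus y_j)\bigr)\tag{2}$$

expresses $yy^T$ as a linear function of the run.

More generally, consider any instance with designated free vertices and requirements. We say that it *encodes* a nonempty set $Y\subseteq\{0,1\}^N$ if a linear map of the form (2) sends its runs onto $\{yy^T\mid y\in Y\}$.

**Lemma 4.** *Suppose that an instance encodes $Y$. Then a face of $Q(A)$ maps linearly onto $\operatorname{conv}\{yy^T\mid y\in Y\}$. Also, maximizing a quadratic function $\varphi$ with polynomially bounded integer coefficients over $Y$ reduces to maximizing a linear function with polynomially bounded integer coefficients over $X(A)$.*

*Proof.* Let $\Delta(x)$ be the sum of the slacks in (1) at non-free vertices, the terms $x_v$ for vertices required to be 0, and the terms $1-x_v$ for vertices required to be 1. On $X(A)$, this affine function is a nonnegative integer and vanishes exactly on the runs. So the convex hull of the runs is a face of $Q(A)$.

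By (2), there is an integer vector $c$ such that $c^Tx$ equals $2\varphi(y)$ plus a constant on all runs. Any two values of $c^Tx$ on $X(A)$ differ by at most $\|c\|_1$. Therefore every maximizer of $c^Tx-(\|c\|_1+1)\Delta(x)$ is a run that maximizes $\varphi$. □

### 3.4 Square Grids

**Lemma 5.** *There is a constant $C_0$ such that every square grid of side at least $C_0N$, taken as a hop instance rooted at a corner, encodes $\{0,1\}^N$.*

*Proof.* Put the root at the origin, so that arcs point north and east. Give the point $(p,q)$ the *time* $t=p+q$ and the *position* $s=p-q$. Arcs then lead from $(t,s)$ to $(t+1,s\pm1)$.

At even times, we hold the entries of a list at distinct even positions, in order. Over two time units, we can draw any one of the following actions while all other entries wait.

| Action | Positions visited | Precondition |
|---|---|---|
| Wait | $s\to s+1\to s$ | |
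| Choose | $s\to s+1\to s$, with the middle vertex free | |
| Move | $s\to s\pm1\to s\pm2$ | target is vacant |
| Split | $s\to s+1\to\{s,s+2\}$ | $s+2$ is vacant |
| Add | $\{s,s+2\}\to s+1\to s$ | |

Dropping an entry ends its path, and a requirement applies to the entry's current vertex. All other drawn vertices are non-free, so waiting and moving preserve values. Paths meet only where intended. Thus any fixed program can be drawn in a rectangle of constant size, with its inputs and outputs at prescribed positions in the correct order.

Fix even constants $w$ and $h$ large enough for all four kinds of box. Draw box $(i,j)$ in the rectangle

$$(i+j)h\le t\le(i+j+1)h,\qquad|s-(j-i)w|<w.$$

These rectangles fit together like bricks. The left half of the final side of box $(i,j)$ is the right half of the initial side of box $(i+1,j)$. Its right half is the left half of the initial side of box $(i,j+1)$. We pass the outputs at fixed positions on these halves.

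Every drawn vertex is reachable from the origin and has time $O(N)$. So the drawing lies in a corner square of side $O(N)$.

Finally, double all coordinates and insert a non-free midpoint in each drawn arc. The drawing is now an induced subgraph of the grid. Declare all remaining grid vertices free and require them to be 0. The runs of the grid then correspond to the runs of the array. □

*Proof of Theorem 1(b).* Apply Lemma 5 with $N=\Theta(\sqrt n)$. Lemma 4 and Fact 2 give $\operatorname{xc}(Q(A))\ge1.5^N$, and part (a) gives the matching upper bound.

For a graph on $\{1,\dots,N\}$ with edge set $E'$, the maximum of $\sum_iy_i-\sum_{\{i,j\}\in E'}y_iy_j$ over $\{0,1\}^N$ is its independence number. Lemma 4 reduces this NP-hard problem to optimization on a grid with $O(N^2)$ vertices and polynomially bounded coefficients. The time bound follows from Fact 3. □

### 3.5 Prescribed Skeleton Width

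The array sends $N$ cables from each row to the next. To reduce the skeleton width, we pass whole groups of cables through single $F$-trees.

#### 3.5.1 Two compressors

The *unary compressor* acts on cables $[u_1],\dots,[u_d]$ in three steps.

1. Apply Lemma 3(2) to each cable, and drop entries to leave $(1,\bar u_1,\dots,\bar u_d)$.
2. Split the leading 1 and call its right copy $q_0$. For $\alpha=1,\dots,d$, choose $q_\alpha\le q_{\alpha-1}$ and split it into three copies. Leave the first copy in the list, and reserve the second for the next round. Add the third to $\bar u_\alpha$, require the sum to be 1, and drop the sum. After the last reserved copy is dropped, the list is $(1,u_1,\dots,u_d)$.
3. From left to right, turn $(1,u_\alpha)$ into $[u_\alpha]$ by Lemma 3(3). Split its last 1 to supply the next round, if there is one.

Step 2 forces $q_\alpha=u_\alpha$. Hence the compressor admits exactly the inputs with $u_1\ge\dots\ge u_d$, and it returns them unchanged. It has $O(d)$ vertices.

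Its *waist* consists of the leading 1 left by step 1 and all vertices made by Split or Choose in step 2. The waist is connected by arcs of $F$. Deleting it separates the *lower half* (the rest of steps 1 and 2) from the *upper half* (step 3). Each half consists of $d$ pieces of constant size, one per cable, and only consecutive pieces can be adjacent.

The *binary compressor* acts on cables $[y_1],\dots,[y_m]$. Put $d=2^m-1$ and

$$\beta_p(u)=\bigoplus_{1\le\alpha\le d,\ \ 2^{p-1}\mid\alpha}u_\alpha\qquad(p=1,\dots,m).$$

The compressor creates new bits $u_1,\dots,u_d$, requires $\beta_p(u)\oplus y_p=0$ for each $p$, and drops the $y_p$. It passes $u$ through a unary compressor. It then outputs $[\beta_1(u)],\dots,[\beta_m(u)]$ and drops everything else. Lemma 3 supplies the necessary copies, swaps, and exclusive-ors. The size is at most $2^{Cm}$ for an absolute constant $C\ge1$.

If $u$ consists of $a$ ones followed by zeros, then $\beta_p(u)=\lfloor a/2^{p-1}\rfloor\bmod2$. So every input $y$ has exactly one admissible $u$, and $y$ is returned unchanged. The waist of the inner unary compressor again separates a lower half from an upper half.

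#### 3.5.2 Compressed arrays

Let $Y_{k,d}\subseteq\{0,1\}^{kd}$ be the set of vectors that are nonincreasing within each of $k$ consecutive groups of $d$ coordinates.

**Lemma 6.** *There is a constant $C_1\ge1$ with the following properties for all positive integers $k,d,m$.*

1. *A planar hop instance with at most $C_1k^2d^3$ vertices and skeleton width at most $C_1k$ encodes $Y_{k,d}$. It can be built in time polynomial in $k$ and $d$.*
2. *If $2^{Cm}\le\sqrt k$, then a planar hop instance with at most $C_1k^2m^2$ vertices and skeleton width at most $C_1k$ encodes $\{0,1\}^{km}$.*

*Proof.* Take the array of order $N=k\ell$, and divide columns $1,\dots,N$ into $k$ consecutive groups of $\ell$ columns. After each of the rows $\rho,2\rho,\dots,N$, apply a compressor to every group. Let $\sigma\ge\ell$ bound the size of a compressor. The two cases use the following choices.

| Case | Compressor | $\ell$ | $\rho$ | $\sigma$ |
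|---|---|---|---|---|
| 1 | unary | $d$ | $1$ | $O(d)$ |
| 2 | binary | $m$ | $k$ | at most $\sqrt k$ |

The result is still a program, so its digraph is planar. By the properties of the compressors, it encodes the stated set. We may assume that no entry passes through a box or compressor untouched, since we can split the entry and drop one copy.

*Skeleton width.* Contract each waist to a vertex. Also contract the boxes of row 0 and column 0 to one vertex. These sets are disjoint and connected by arcs of $F$, so the skeleton is a minor of the contracted graph.

Deleting the contracted vertices leaves a sequence of mutually nonadjacent *strips*. A strip consists of $\rho$ consecutive rows and the compressor halves attached to them, except that the last strip has only upper halves. Each strip is adjacent to at most $2k+1$ contracted vertices. Each waist is adjacent only to two consecutive strips.

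In case 1, a strip has $O(1)$ vertices per column, and its arcs join equal or consecutive columns. So it has pathwidth $O(1)$.

In case 2, let the $j$th bag of a strip contain its boxes in columns $j$ and $j+1$, together with its at most two compressor halves for the group of column $j$. This is a path decomposition of width $O(k)$.

In both cases, add to every bag the contracted boundary and the waists adjacent to its strip. Concatenating the decompositions gives width $O(k)$.

*Hop distances.* Let $h$ be a constant bounding the number of vertices in a box, and put $D=\sigma+\ell h$. Let $\kappa(i)$ be the number of compressor layers that precede row $i$. Give the vertices of each box and each compressor consecutive integer *levels* in order of creation, starting at

- $(i+j)h+\kappa(i)D$ for box $(i,j)$;
- $(i+j+\ell+1)h+\kappa(i)D$ for the compressor after row $i$ on columns $j+1,\dots,j+\ell$.

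The root has level 0. The levels of the compressor above exceed those of its inputs. They are also less than $(i+j+1)h+(\kappa(i)+1)D$, so they precede the levels of the boxes receiving its outputs. It follows that levels increase along every arc.

The increase is $O(\sigma)$ on the $O(\sigma)$ arcs touching each compressor. It is also $O(\sigma)$ on the $O(1)$ arcs by which column 0 passes each compressor layer. On all other arcs it is $O(1)$.

Subdivide each arc with non-free vertices until every arc raises the level by exactly one. This preserves planarity, the encoded set, and the skeleton. The level of a vertex now equals its hop distance from $r$, so we have a hop instance.

There are $kN/\rho$ compressors, so the number of vertices is $O(N^2+kN\sigma^2/\rho)$. This is $O(k^2d^3)$ in case 1 and $O(k^2m^2)$ in case 2. □

A vector $y\in Y_{k,d}$ amounts to $k$ arbitrary *labels* $a_1,\dots,a_k\in\{0,\dots,d\}$, where $a_i$ counts the ones in group $i$. Write that group as $y_{i,1},\dots,y_{i,d}$, and put $y_{i,0}=1$ and $y_{i,d+1}=0$. Then

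$$\mathbf 1[a_i=\alpha]=y_{i,\alpha}-y_{i,\alpha+1}.\tag{3}$$

*Proof of Theorem 1(c).* Given a graph on $\{0,\dots,d\}$, let $\varphi(y)$ count the pairs $i<j$ for which $a_i$ and $a_j$ are adjacent. By (3), $\varphi$ is quadratic with polynomially bounded integer coefficients. Its maximum over $Y_{k,d}$ equals $\binom k2$ exactly when the graph has a $k$-clique.

Lemmas 4 and 6 reduce this question to a planar hop instance with $O(k^2d^3)$ vertices and skeleton width $O(k)$. Both assertions follow from Fact 3. □

*Proof of Theorem 1(d).* We distinguish three ranges of $\tau$.

If $\tau<C_1$, take a path on $n$ vertices rooted at an end. Its skeleton width is 0, and $Q(A)$ has dimension $n$. Thus $\operatorname{xc}(Q(A))\ge n=2^{\Omega(\tau\log n)}$.

If $C_1\le\tau\le n^{1/4}$, use Lemma 6(1) with $k=\lfloor\tau/C_1\rfloor$ and $d=\lfloor n^{1/7}\rfloor$. The skeleton width is at most $\tau$. For large $n$, there are at most $C_1n^{13/14}\le n$ vertices.

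Let $m=\lfloor\log(d+1)\rfloor$, and let $\xi(y)$ list the lowest $m$ binary digits of each label. By (3), $\xi$ is affine, and it maps $Y_{k,d}$ onto $\{0,1\}^{km}$. Since $y$ is the diagonal of $yy^T$, the matrix $\xi\xi^T$ is an affine function of $yy^T$. Lemma 4 and Fact 2 give

$$\operatorname{xc}(Q(A))\ge1.5^{km}=2^{\Omega(\tau\log n)}.$$

If $\tau>n^{1/4}$, use Lemma 6(2) with

$$k=\left\lfloor\frac1{C_1}\min\left\{\tau,\frac{\sqrt n}{\log n}\right\}\right\rfloor,\qquad m=\left\lfloor\frac{\log k}{2C}\right\rfloor.$$

The skeleton width is at most $\tau$, and there are at most $C_1k^2\log^2n\le n$ vertices. Here $\log k=\Omega(\log n)$, so $km=\Omega(g(n,\tau))$. Lemma 4 and Fact 2 again give $\operatorname{xc}(Q(A))\ge1.5^{km}$. □

## 4 Conclusion

The contrast that Jolly and Buchanan found between trees and general DAGs becomes a graded scale on planar graphs. We draw three lessons for single-district models.

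1. Many arcs can be added to a shortest path tree without losing polynomial solvability. It suffices that the digraph stays planar and its skeleton width stays bounded.
2. Although (1) is integral only for out-trees, every such bounded-width family has an exact linear formulation of polynomial size in additional variables.
3. Planarity alone does not give compact formulations. On square grids, every extended formulation of the distance-based integer hull has size $2^{\Omega(\sqrt n)}$.

Our bounds are worst-case statements, and we have not determined the best constants in their exponents. It would be useful to measure the skeleton width of census graphs, and to find ways of selecting arcs that admit many districts while keeping it small. We also leave open whether Theorem 1(a) extends to every minor-closed class that excludes an apex graph, that is, a graph that becomes planar after deleting one vertex.
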